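\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}[theorem]{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}

\title{\bf The Optimal Randomized Social-Cost Ratio for Two Facilities\\ at Candidate Locations on a Line Is $n/2\pm O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents with private locations on a line, and homogeneous facilities that must be built at points of a given finite candidate set. Each agent pays her distance to the closest facility. For two facilities and the social-cost objective, Tang, Wang, Zhang and Zhao gave a deterministic strategy-proof $(2n-3)$-approximation. When every point is feasible, randomization is known to reduce the linear ratio to a constant. We prove that with candidate locations it cannot, and we determine the best ratio up to an additive constant. For $n\ge5$, no randomized mechanism that is strategy-proof in expectation guarantees a ratio below $\lfloor (n-1)/2\rfloor$ on all sets of six candidates. Conversely, we give a universally group strategy-proof $(n/2+9)$-approximation for every finite candidate set. For $k\ge 3$ facilities and $n\ge k+3$ agents the lower bound is $\lfloor (n-k+1)/2\rfloor$, and strategy-proof mechanisms that use only each agent's favorite candidate guarantee no finite ratio.\\

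\noindent{\bf Keywords:}~Facility location; Candidate locations; Randomized mechanisms; Lower bounds
\end{abstract}

\section{Introduction}

In a facility location game, agents report where they live, and a planner builds facilities to serve them without using payments. The planner wants a small social cost, which is the sum of the distances from the agents to their closest facilities. The mechanism should also be strategy-proof (SP), so that no agent can reduce her cost by a false report.

The two-facility game on a line is a standard example of the power of randomization. The best deterministic SP mechanism has approximation ratio $n-2$ \cite{PT13,FT14}, whereas the randomized Proportional mechanism has ratio $4$ \cite{LSWZ10}. These results allow a facility to be built anywhere. In applications the planner usually has a list of available sites. Tang \emph{et al.}~\cite{TWZZ20} study this setting with \emph{candidate locations}, and show that the deterministic upper bound survives up to a factor of about two: opening the favorite candidates of the two extreme agents is a $(2n-3)$-approximation. For a single facility, candidates likewise cost only a constant factor, with or without randomization \cite{FFG16}.

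It is natural to expect that the randomized constant survives as well. The obvious attempt is to move each agent to her favorite candidate and then run the Proportional mechanism. This is manipulable. An agent near the midpoint of two consecutive candidates hardly cares which of them is opened, so she reports the one that gives her the better chance of being selected. We show that no mechanism can overcome this difficulty. With only six candidates, a linear ratio is unavoidable.

\medskip\noindent\textbf{Our results.}

All results are for finite candidate sets on a line. For the two-facility problem under the social-cost objective, we present an anonymous randomized mechanism that is universally group strategy-proof and $(n/2+9)$-approximation (Theorem~\ref{thm:ub}). It gives the first facility to a random agent, and lets the two sides of that facility compete for the second one.

Our main result is a matching lower bound (Theorem~\ref{thm:lb}). For $k\ge2$ facilities and $n\ge k+3$ agents, no randomized mechanism that is SP in expectation guarantees a ratio below $\lfloor (n-k+1)/2\rfloor$ on all sets of $k+4$ candidates. The mechanism may depend on the candidate set and on the agents' identities, and no continuity or efficiency is assumed. Hence, for two facilities and $n\ge5$, the optimal ratio lies between $n/2-1$ and $n/2+9$. To our knowledge, the published bounds for randomized mechanisms were $2n-3$ from above and a constant from below.

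The main obstacle in the proof is that a randomized mechanism can imitate payments. By moving a facility very far away with a tiny probability, it adds a chosen amount to the expected cost of all nearby agents. We prove a rigidity lemma (Lemma~\ref{lem:rigid}) that excludes this when two groups compete for one facility between consecutive candidates. We then carry this information to a profile in which one agent is far from every candidate. The approximation ratio says almost nothing about that profile, but strategy-proofness alone demands more facilities there than a mechanism with a small ratio can supply.

For $k\ge3$ facilities and $n\ge k+1$ agents, we also consider \emph{voting mechanisms}, which see only the favorite candidate of each agent. We prove that no randomized SP voting mechanism guarantees a finite ratio on all candidate sets, for either the social cost or the maximum cost (Theorem~\ref{thm:vote}). Table~\ref{tab} compares the classic setting with ours.

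\begin{table}[htbp]
\centering
\caption{Social-cost ratios of randomized SP mechanisms on a line. New results are in bold; the two linear lower bounds require $n\ge k+3$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Facilities & Classic setting & Candidate locations\\
\hline
$k=1$ & $1$ \cite{PT13} & $2$ \cite{FFG16}\\
\hline
$k=2$ & UB: $11/3$ \cite{MP26} & UB: $\mathbf{n/2+9}$\\
 & LB: $(1+\sqrt2)/2$ \cite{MP26} & LB: $\mathbf{\lfloor (n-1)/2\rfloor}$\\
\hline
$k\ge3$ & UB: $n$ \cite{FT16} & LB: $\mathbf{\lfloor (n-k+1)/2\rfloor}$\\
 & UB for $k=3$: $6$ \cite{Jia26} & \textbf{unbounded for voting mechanisms}\\
\hline
\end{tabular}
\end{table}

\smallskip\noindent\textbf{Related work.}

Feldman \emph{et al.}~\cite{FFG16} prove that the optimal social-cost ratios for one facility with candidates on a line are $3$ for deterministic mechanisms and $2$ for randomized ones. The work closest to ours is that of Tang \emph{et al.}~\cite{TWZZ20}. Besides the ratio $2n-3$, they obtain the tight deterministic ratio $3$ for the maximum cost with one or two facilities. Walsh \cite{Wal20} considers facilities with individual feasible regions, and Sui and Boutilier \cite{SB15} study approximate strategy-proofness under location constraints.

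\paragraph{Randomized mechanisms in the classic setting.}
The Proportional mechanism of Lu \emph{et al.}~\cite{LSWZ10} selects a uniformly random agent, and then a second agent with probability proportional to her distance from the first. Ma and Peng \cite{MP26} improve its ratio from $4$ to $11/3$ in a class of spaces that includes the line. Constant ratios for three facilities on a line are given by Jia \cite{Jia26} and Aziz \emph{et al.}~\cite{AMS26}. For every $k$, the Equal Cost mechanism of Fotakis and Tzamos \cite{FT16} has ratio at most $n$ for the social cost and $2$ for the maximum cost.

\paragraph{Characterizations.}
Fotakis and Tzamos \cite{FT14} derive the lower bound $n-2$ from a characterization of deterministic two-facility mechanisms with bounded ratio. Dokow \emph{et al.}~\cite{DFMN12} characterize deterministic single-facility mechanisms on discrete lines. These results do not apply to mechanisms that are SP only in expectation, and we do not use them.

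\paragraph{Other settings.}
Kanellopoulos \emph{et al.}~\cite{KVZ23,KV26} study two heterogeneous facilities at candidate locations, where an agent pays her total distance to the facilities she approves. Ma \emph{et al.}~\cite{MXBK22} let each location carry an entrance fee.

\section{Model}\label{sec:model}

Let $N=\{1,\ldots,n\}$ be the set of agents, $\mathbf x\in\mathbb R^n$ their location profile, and $M\subset\mathbb R$ a finite set of candidates. An \emph{outcome} is a nonempty set $Y\subseteq M$ of at most $k$ \emph{open} candidates. The cost of a point $t$ is $d(t,Y)=\min_{y\in Y}|t-y|$. A randomized mechanism $f$ maps each profile to a \emph{lottery}, that is, a distribution over outcomes. For a lottery $P$ we write
$$c_P(t)=\E_{Y\sim P}\,d(t,Y).$$
The function $c_P$ is $1$-Lipschitz. It is concave between any two consecutive candidates, since there $d(\cdot,Y)$ is a minimum of affine functions.

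A mechanism is \emph{strategy-proof} (SP) if $c_{f(\mathbf x)}(x_i)\le c_{f(x_i',\mathbf x_{-i})}(x_i)$ for all $\mathbf x$, $i$ and $x_i'$. Thus SP always means SP in expectation. A deterministic mechanism is \emph{group strategy-proof} (GSP) if no joint misreport strictly reduces the cost of every member of a coalition. A randomized mechanism is \emph{universally GSP} if it is a distribution, independent of the reports, over deterministic GSP mechanisms. This implies SP. A mechanism is \emph{anonymous} if permuting the reports does not change its lottery.

\smallskip\noindent\textbf{Objectives.} The social cost and the maximum cost of an outcome are
$$SC(\mathbf x,Y)=\sum_{i\in N}d(x_i,Y),\qquad MC(\mathbf x,Y)=\max_{i\in N}d(x_i,Y).$$
A mechanism is \emph{$\alpha$-approximation} on $M$ if, at every profile, its expected objective value is at most $\alpha$ times the minimum value $OPT$ over all outcomes. The objective is the social cost unless stated otherwise.

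The lower bounds use two elementary facts. The first is called partial group strategy-proofness in \cite{LSWZ10}.

\begin{lemma}\label{lem:group}
Let $f$ be SP, and let all agents of a nonempty set $G$ be located at $t$ in $\mathbf x$. Then $c_{f(\mathbf x)}(t)\le c_{f(\mathbf x'_G,\mathbf x_{-G})}(t)$ for all reports $\mathbf x'_G$.
\end{lemma}
\begin{proof}
Change the reports one at a time. Each change is a misreport by an agent located at $t$, so it does not decrease the cost of $t$.
\end{proof}

\begin{lemma}\label{lem:unan}
Let $f$ be SP with a finite approximation ratio, let all agents of a nonempty set $G$ be located at $t$ in $\mathbf x$, and let $y\in M$. Suppose that $y$ and the locations of the other agents form a set of at most $k$ candidates. Then $c_{f(\mathbf x)}(t)\le|t-y|$. In particular, if $y$ is the unique closest candidate to $t$, then $f(\mathbf x)$ opens $y$ with probability $1$.
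\end{lemma}
\begin{proof}
If $G$ reports $y$, then $OPT=0$, so $y$ is opened with probability $1$. Apply Lemma~\ref{lem:group}.
\end{proof}

\section{Two-facility location games}

In this section we first give the mechanism, and then prove the rigidity lemma and the lower bound. The last two are proved for all $k\ge2$, since this takes little extra work.

\subsection{Upper bound}

The mechanism combines two ideas from \cite{LSWZ10}. One is a random first agent followed by a proportional choice. The other, from their deterministic dictatorial mechanism (see also \cite{FT14}), is to let the losing side push the second facility away from the first. For a candidate $s$ and an agent $j$, let
$$B_j=\{y\in M:|x_j-y|<|x_j-s|\},\qquad \rho_j=\max_{y\in B_j}|y-s|,$$
with $\rho_j=0$ if $B_j$ is empty. All points of $B_j$ lie on the same side of $s$ as $x_j$, and $\rho_j\le2|x_j-s|$.

\begin{mechanism}\label{mech}
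Draw a uniformly random agent $i$ and independent exponential variables $\xi_1,\ldots,\xi_n$ of rate $1$.
\begin{enumerate}
\item Open the candidate $s$ closest to $x_i$, breaking ties to the left.
\item The \emph{bid} of agent $j$ is $\rho_j/\xi_j$. If all bids are $0$, stop. Otherwise the side of $s$ that contains the highest bidder wins. The \emph{price} $\lambda$ is the highest bid on the other side, or $0$ if that side is empty.
\item Call an agent on the winning side \emph{active} if her bid is positive and at least $\lambda$. Let $O$ be the set of candidates $y$ on the winning side such that $|y-s|\ge\lambda\xi_j$ for some active agent $j$.
\item Open the point of $O$ closest to the outermost agent on the winning side, breaking ties away from $s$.
\end{enumerate}
\end{mechanism}

Since $M$ is finite, with probability $1$ the $\xi_j$ are such that no profile gives two agents the same positive bid. We discard the remaining null set of draws. The set $O$ is nonempty, because it contains the point of $B_j$ farthest from $s$ for each active agent $j$. The price only restricts the available candidates; nothing is paid.

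\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mech} is universally GSP.
\end{lemma}
\begin{proof}
Fix the draws, and suppose that every member of a coalition $G$ gains from a joint misreport. Agent $i$ already has a closest candidate, so $i\notin G$ and $s$ is unchanged. The misreport must therefore open a second facility $y'$ that belongs to the true set $B_j$ of every $j\in G$. By symmetry assume $y'>s$. Then all members of $G$ are truly located to the right of $s$.

Let $\lambda$ be the highest truthful bid on the left, or $0$ if there is none, and let $\lambda'$ be the price after the misreport. The agents on the left are not in $G$, so $\lambda'\ge\lambda$. Some agent $j$ who is active after the misreport satisfies $y'-s\ge\lambda'\xi_j\ge\lambda\xi_j$. We claim that $j$ is truly on the right, and that her truthful bid is positive and at least $\lambda$. If $j\notin G$, her report and bid are unchanged. If $j\in G$, then $y'\in B_j$, and so $\rho_j\ge y'-s$. This proves the claim. Hence, under truthful reports, the right side wins at price $\lambda$, agent $j$ is active, and $y'\in O$.

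Let $y$ be the truthful second facility and $x_r$ the rightmost true location. Then $y\ne y'$ and $|x_r-y|\le|x_r-y'|$. If $y'>y$, every agent weakly prefers $y$ to $y'$, a contradiction. So $y'<y$. An agent at $x_r$ does not gain, so she is not in $G$, and the rightmost report is at least $x_r$. This report is at least as close to $y$ as to $y'$. Moreover, $y$ is available in step 4 after the misreport, because $y'$ is available and $y>y'$. By the tie-breaking rule, step 4 does not select $y'$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:ub}
For the two-facility problem with any finite candidate set on a line, Mechanism~\ref{mech} is anonymous, universally GSP, and $(n/2+9)$-approximation under the social-cost objective.
\end{theorem}
\begin{proof}
Anonymity holds because the draws are symmetric in the agents, and Lemma~\ref{lem:gsp} gives the incentive property. For the ratio we may assume $|M|\ge2$, and take an optimal outcome $y_1^*<y_2^*$. Let $N_1$ be the set of agents with $x_j\le(y_1^*+y_2^*)/2$, let $N_2=N\setminus N_1$, and let $n_1,n_2$ be their sizes. Write $d_j$ for the cost of agent $j$ in this outcome, and let $l$ and $r$ be a leftmost and a rightmost agent.

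Condition on the first agent $i$, and suppose $i\in N_1$. Then $|s-y_1^*|\le2d_i$ and $s\le y_2^*$. Let $N'=\{j\in N_2:y_2^*\in B_j\}$. We have
\begin{equation}\label{eq:dist}
|x_j-s|\le d_j+2d_i\quad(j\in N_1),\qquad |x_j-s|\le d_j\quad(j\in N_2\setminus N').
\end{equation}
All agents of $N'$ are to the right of $s$. Therefore
$$H:=\sum_{j:\,x_j<s}\rho_j\le 2\,OPT+4n_1d_i .$$

Suppose that $N'$ is nonempty. Then $D=y_2^*-s>0$ and $r\in N_2$. Consider the event that, for some $j\in N'$, the number $D/\xi_j$ exceeds every bid on the left. It is certain if $H=0$. Otherwise, the reciprocal of the highest left bid and $\min_{j\in N'}\xi_j/D$ are independent exponential variables of rates $H$ and $|N'|D$. In both cases the event fails with probability $H/(H+|N'|D)$.

If the event occurs, then $\rho_j\ge D$ shows that the right side wins, $j$ is active, and $y_2^*\in O$. The second facility is then within $d_r$ of $x_r$, and hence within $2d_r$ of $y_2^*$. If the event fails, the first facility is at distance $D$ from $y_2^*$. Thus the expected total cost of $N'$ is at most
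$$\sum_{j\in N'}d_j+2n_2d_r+|N'|D\cdot\frac{H}{H+|N'|D}\le\sum_{j\in N'}d_j+2n_2d_r+H .$$
The last bound also holds if $N'$ is empty. Together with \eqref{eq:dist}, it gives
$$\E[SC\mid i]\le 3\,OPT+6n_1d_i+2n_2d_r .$$
Symmetrically, $\E[SC\mid i]\le3\,OPT+6n_2d_i+2n_1d_l$ for $i\in N_2$. Averaging over $i$, we obtain
$$\E[SC]\le 9\,OPT+\frac{2n_1n_2}{n}(d_l+d_r)\le\Big(9+\frac n2\Big)OPT,$$
where we use $n_1n_2\le n^2/4$, and $l\ne r$ whenever $n_1n_2>0$.
\end{proof}

\subsection{Two groups between consecutive candidates}

Suppose that two groups lie on opposite sides of the midpoint of two consecutive candidates $a<b$, and almost always share one facility. The next lemma says that their costs are essentially those of a fixed lottery between $a$ and $b$. The mechanism can neither favor the group with the stronger preference nor impose an extra cost on both groups.

\begin{lemma}[Rigidity]\label{lem:rigid}
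For every $\delta\in\{1/2,1/3,\ldots\}$ there is $\epsilon(\delta)>0$ with the following property. Let $f$ be SP with a finite approximation ratio, and let $a<b$ be consecutive candidates with midpoint $\mu$ and $b-a=2h$. Let $A$ and $B$ be disjoint nonempty sets of agents, and fix the other agents at candidates, occupying at most $k-1$ of them. Denote by $P(x,y)$ the lottery when $A$ reports $x$ and $B$ reports $y$.

Suppose that for all $x,y\in[a,b]$, the function $d(\cdot,Y)$ is affine on $[a,b]$ with probability at least $1-\epsilon(\delta)$ under $P(x,y)$. Then there is $p\in[0,1]$ such that
$$\big|c_{P(x,y)}(t)-p(t-a)-(1-p)(b-t)\big|\le\delta h$$
for all $x\in\{a,\mu-\delta h\}$, $y\in\{\mu+\delta h,b\}$ and $t\in[a,b]$.
\end{lemma}

We call $p$ the \emph{weight} of $a$, and $\delta$ the \emph{precision}. The proof applies the envelope argument of auction theory \cite{Mye81} to both groups. This shows that the slope of the cost function is almost harmonic for a variant of the hook walk \cite{GNW79}, and a coupling shows that such a function is almost constant.

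\begin{proof}
Rescale so that $a=-1$ and $b=1$. Put $\theta=\delta/4$ and $\epsilon=\epsilon(\delta)$. We choose an integer $T$, a multiple $K$ of $1/\theta$, and $\epsilon$ at the end. For integers $0\le i,j\le K$, let $c_{ij}$ be the cost function of $P(-i/K,j/K)$, and define
$$\sigma_{ij}=\frac{c_{ij}(1)-c_{ij}(-1)}2\in[-1,1],\qquad U_{ij}=c_{ij}(-i/K),\qquad V_{ij}=c_{ij}(j/K).$$
The function $d(\cdot,Y)$ is always $1$-Lipschitz, and is affine with probability at least $1-\epsilon$. Hence
\begin{equation}\label{eq:aff}
|c_{ij}(t)-c_{ij}(t')-\sigma_{ij}(t-t')|\le4\epsilon\qquad(t,t'\in[-1,1]).
\end{equation}

If both groups report $j/K$, then this point has cost at most $1-j/K$ by Lemma~\ref{lem:unan}, so the point $0$ has cost at most $1$. Lemma~\ref{lem:group} gives $U_{0j}\le1$. No candidate lies in $(-1,1)$, so $U_{0j}=1$. Likewise $V_{i0}=1$.

Apply Lemma~\ref{lem:group} to $A$ in both directions between $-(i-1)/K$ and $-i/K$. With \eqref{eq:aff}, this gives
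$$-\frac{\sigma_{ij}}K-4\epsilon\le U_{ij}-U_{i-1,j}\le-\frac{\sigma_{i-1,j}}K+4\epsilon .$$
Summing these inequalities, and arguing in the same way for $B$, we get
\begin{equation}\label{eq:env}
\Big|U_{ij}-1+\frac1K\sum_{\ell=1}^i\sigma_{\ell j}\Big|\le\frac2K+4K\epsilon,\qquad
\Big|V_{ij}-1-\frac1K\sum_{\ell=1}^j\sigma_{i\ell}\Big|\le\frac2K+4K\epsilon .
\end{equation}
By \eqref{eq:aff}, $V_{ij}-U_{ij}$ is within $4\epsilon$ of $\sigma_{ij}(i+j)/K$. Therefore
\begin{equation}\label{eq:hook}
\frac1K\Big|\sum_{\ell=1}^i(\sigma_{\ell j}-\sigma_{ij})+\sum_{\ell=1}^j(\sigma_{i\ell}-\sigma_{ij})\Big|\le\gamma:=\frac4K+12K\epsilon .
\end{equation}

Consider the following walk on $\{1,\ldots,K\}^2$. In each step, choose one of the two coordinates and a number $\ell\in\{1,\ldots,K\}$ uniformly at random, and replace that coordinate by its minimum with $\ell$. By \eqref{eq:hook}, each step changes the expectation of $\sigma$ by at most $\gamma/2$. Start one walk at $(K,K)$ and another at $(i,j)$ with $i,j\ge\theta K$, and use the same random choices for both. They coincide once each coordinate has drawn some $\ell\le\theta K$. After $T$ steps this has failed with probability at most $2(1-\theta/2)^T$. Writing $\sigma^*=\sigma_{KK}$, we conclude that
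$$|\sigma_{ij}-\sigma^*|\le\zeta:=T\gamma+4(1-\theta/2)^T\qquad(i,j\ge\theta K).$$

Now let $i,j\ge\delta K$. Treating the terms with $\ell<\theta K$ separately, we see that $\frac1K\sum_{\ell=1}^i\sigma_{\ell j}$ is within $2\theta+\zeta$ of $\sigma^*i/K$. Use the first inequality of \eqref{eq:env}, and then \eqref{eq:aff} with $t'=-i/K$. This yields
$$|c_{ij}(t)-1-\sigma^*t|\le2\theta+3\zeta+\gamma\qquad(t\in[-1,1]).$$
Choose first $T$ large, then $K$ large, and then $\epsilon$ small, so that $3\zeta+\gamma\le\delta/2$. These choices depend only on $\delta$. The lemma follows with $p=(1+\sigma^*)/2$.
\end{proof}

\subsection{Lower bound}

We outline the argument for $k=2$. There are a large group at $-1$, a large group at $1$, and a single agent who prefers a candidate $b$ slightly to the right of $1$. A good mechanism must open $1$ rather than $b$ with a large probability $p$. We move the single agent almost halfway towards a distant candidate $F$. The mechanism must then open both $1$ and $F$ with probability about $p$ or more, and in this event the left group has no facility. However, the left group can send one member to $F$ and compete with the right group for the remaining facility. If it wins that competition with probability $\pi$, strategy-proofness forces $p\le1-\pi$, up to a small error. The same argument applies in the other direction, and one of the two groups wins with probability at least $1/2$.

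\begin{theorem}\label{thm:lb}
Let $k\ge2$, $n\ge k+3$ and $\alpha<\lfloor(n-k+1)/2\rfloor$. There is a set of $k+4$ candidates on a line on which no randomized SP mechanism for $k$ facilities and $n$ agents is $\alpha$-approximation under the social-cost objective.
\end{theorem}
\begin{proof}
We may assume $\alpha\ge1$. Let $\tau=\lfloor(n-k-1)/2\rfloor\ge1$, so that $\alpha<\tau+1$. Choose $\delta\le1/20$, the reciprocal of an integer, such that
\begin{equation}\label{eq:delta}
\alpha(1+\delta)<1-\delta+\tau(1-17\delta).
\end{equation}
Next choose $h\le\delta$, also the reciprocal of an integer, such that $\alpha nh\le\epsilon(\delta)$. Finally, let $F$ be sufficiently large. Below, $o(1)$ denotes a quantity that tends to $0$ as $F\to\infty$ with the other parameters fixed, uniformly over the mechanism. Put
$$\eta=\delta h,\qquad b=1+2h,\qquad g=1+h-\eta,\qquad m=\frac{b+F}2-\eta,$$
and let
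$$M=\{-F,-b,-1,1,b,F\}\cup\{jF^2:1\le j\le k-2\}.$$
The unique closest candidate to $g$ is $1$, and the unique closest candidate to $m$ is $b$. We call $\pm1,\pm b$ the \emph{near} candidates, and the points $jF^2$ the \emph{remote} candidates. Suppose that $f$ is SP and $\alpha$-approximation on $M$.

In all profiles, one agent stays at each remote candidate. The other agents form two groups $L$ and $R$, each of size at least $\tau$, and three single agents $u,v,w$. Write $L^+=L\cup\{u\}$, and let
$$P(x_1,x_2,x_3,x_4)$$
be the lottery when $L^+$ reports $x_1$, $w$ reports $x_2$, $R$ reports $x_3$, and $v$ reports $x_4$. Whenever we say that agents at a common location \emph{could report} something, we are applying Lemma~\ref{lem:group}.

We record two consequences of the approximation ratio.
\begin{itemize}
\item[(a)] If all non-remote agents are in $[-F,F]$, then all remote candidates are open with probability $1-o(1)$. Indeed, $OPT\le n(F+1)$, while closing a remote candidate costs at least $F^2-F$.
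\item[(b)] Call an outcome \emph{typical} if it consists of the remote candidates, $F$, and one near candidate. If one non-remote agent is at $F$ and the others are in $[-b,b]$, then the outcome is typical with probability $1-o(1)$. Indeed, $OPT\le3n$, while every other outcome costs at least $F-b$.
\end{itemize}

\smallskip\noindent\emph{Step 1: three applications of Lemma~\ref{lem:rigid}.}
First take the candidates $1<b$, with $A=R$ and $B=\{v\}$, and fix $L^+$ and $w$ at $-1$. Between consecutive candidates, $d(\cdot,Y)$ fails to be affine only if the midpoint of two neighboring open facilities lies strictly between them. For the interval $[1,b]$ this requires $1,b\in Y$. In that case either a remote candidate is closed or the agents at $-1$ pay $2$ each, so the social cost is at least $2$. When $A$ and $B$ are in $[1,b]$ we have $OPT\le2hn$, so this event has probability at most $\alpha nh\le\epsilon(\delta)$. The lemma applies with precision $\delta$. Let $p$ be the weight of candidate $1$.

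At the profile of $P(-1,-1,1,1+h+\eta)$ we have $OPT\le h+\eta$. Agent $v$ pays at least $h-\eta$, and each agent of $R$ pays at least $2h(1-p)-\eta$. Dividing by $h$, we get
\begin{equation}\label{eq:ratio}
\alpha(1+\delta)\ge1-\delta+|R|\big(2(1-p)-\delta\big).
\end{equation}

Next take the candidates $-1<1$. In a typical outcome the near facility serves all of $[-b,b]$, so $d(\cdot,Y)$ is affine on $[-1,1]$. By (b), for large $F$ the lemma applies with precision $\eta$ in the following two situations.
\begin{itemize}
\item $A=L^+\cup\{w\}$, $B=R$, and $v$ is at $F$. Let $q$ be the weight of candidate $-1$.
\item $A=L^+$, $B=R\cup\{v\}$, and $w$ is at $F$. Let $\pi$ be the weight of candidate $-1$.
\end{itemize}

\smallskip\noindent\emph{Step 2: reporting $F$ carries almost no hidden cost.}
Let $S=P(-1,-1,g,F)$. We show that
\begin{equation}\label{eq:far}
c_S(m)\le m-b+6\eta .
\end{equation}

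Consider $Q=P(-\eta,-\eta,g,F)$. By Lemma~\ref{lem:unan}, $P(g,g,g,F)$ opens $1$ with probability $1$. The agents at $-\eta$ could report $g$, so $c_Q(-\eta)\le1+\eta$, and hence $c_Q(0)\le1+2\eta$. If $R$ were at $1$, it could report $g$, so
$$c_Q(1)\ge c_{P(-\eta,-\eta,1,F)}(1)\ge2q-\eta .$$
At the profile of $S$, the agents at $-1$ could report $-\eta$. Since $c_Q$ is concave on $[-1,1]$,
$$c_S(-1)\le c_Q(-1)\le2c_Q(0)-c_Q(1)\le2-2q+5\eta .$$
At the same profile $R$ could report $1$, so
$$c_S(g)\le c_{P(-1,-1,1,F)}(g)\le2q+\eta+(g-1).$$
Thus the random variable $Z=d(-1,Y)+d(g,Y)-(g+1)$ has expectation at most $6\eta$ under $S$.

For a typical outcome, $Z\ge0$ by the triangle inequality. For every outcome, $Z\ge2d(0,Y)-2(g+1)\ge2d(0,Y)-6$. By (b), it follows that
$$\E_{Y\sim S}\big[d(0,Y)\cdot\mathbf 1[Y\text{ is not typical}]\big]\le3\eta+o(1).$$
A typical outcome has $d(m,Y)\le F-m$, and every outcome has $d(m,Y)\le m+d(0,Y)\le F-m+b+d(0,Y)$. Hence $c_S(m)\le F-m+3\eta+o(1)$. Since $F-m=m-b+2\eta$, this proves \eqref{eq:far}.

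\smallskip\noindent\emph{Step 3: when $v$ is at $m$, the left group is often unserved.}
Let $W=P(-1,-1,g,m)$. All probabilities in this step refer to $W$.

Agent $v$ could report $F$, so $c_W(m)\le m-b+6\eta$ by \eqref{eq:far}. Every candidate is at distance at least $m-b$ from $m$, and every candidate other than $b$ and $F$ is at distance at least $m-b+2h$. Therefore
\begin{equation}\label{eq:p1}
\Pr[b\notin Y\text{ and }F\notin Y]\le3\delta .
\end{equation}

By Lemma~\ref{lem:unan}, $P(-1,-1,b,m)$ opens $b$ with probability $1$. The group $R$ could report $b$, so $c_W(g)\le h+\eta$, and hence $c_W(1+h)\le h+2\eta$. Thus the nonnegative variable $X=d(1+h,Y)-h$ satisfies $\E X\le2\eta$. If neither $1$ nor $b$ is open, then $X\ge2$. Therefore
\begin{equation}\label{eq:p2}
\Pr[b\notin Y\text{ and }1\notin Y]\le\eta .
\end{equation}

If $v$ were at $b$, she could report $m$. By Step 1,
$$c_W(b)\ge c_{P(-1,-1,g,b)}(b)\ge2hp-\eta .$$
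On the other hand, $d(b,Y)\le2h\cdot\mathbf 1[b\notin Y]+X$ for every outcome. Therefore
\begin{equation}\label{eq:p3}
\Pr[b\notin Y]\ge p-\tfrac32\delta .
\end{equation}

By \eqref{eq:p1}--\eqref{eq:p3} and (a), with probability at least $p-\frac92\delta-\eta-o(1)\ge p-5\delta$, the outcome contains $1$, $F$ and all remote candidates. These use all $k$ facilities, and so
\begin{equation}\label{eq:bad}
c_W(-1)\ge2p-10\delta .
\end{equation}

\smallskip\noindent\emph{Step 4: a deviation of the left group.}
Let $W'=P(-\eta,F,g,m)$. By Lemma~\ref{lem:unan}, $P(b,F,b,m)$ opens $b$ with probability $1$. If $L^+\cup R$ were at $g$, it could report $b$, so the cost of $g$ under $P(g,F,g,m)$ is at most $b-g$. At the profile of $W'$, the group $L^+$ could report $g$. Hence $c_{W'}(-\eta)\le(g+\eta)+(b-g)$, and so $c_{W'}(0)\le b+2\eta$.

If $R$ and $v$ were all at $1$, they could report $g$ and $m$, respectively. By Step 1,
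$$c_{W'}(1)\ge c_{P(-\eta,F,1,1)}(1)\ge2\pi-\eta .$$
At the profile of $W$, the group $L^+$ and agent $w$ are all at $-1$, and they could report $-\eta$ and $F$, respectively. By concavity,
$$c_W(-1)\le c_{W'}(-1)\le2c_{W'}(0)-c_{W'}(1)\le2-2\pi+4h+5\eta\le2-2\pi+6\delta .$$
With \eqref{eq:bad}, this gives $1-p\ge\pi-8\delta$. Substituting into \eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:right}
\alpha(1+\delta)\ge1-\delta+|R|(2\pi-17\delta).
\end{equation}

\smallskip\noindent\emph{Step 5: the other direction.}
Repeat the argument with $(L,u)$ and $(R,v)$ exchanged and the non-remote reports reflected in $0$, with one exception: in Step 4, agent $w$ still reports $F$. That step uses only that $w$ reports a fixed candidate for which the weight has been defined. Fact (b) holds equally with $-F$ in place of $F$, and the side on which the remote candidates lie plays no role.

The reflected Step 4 needs the cost of $-1$ when $L^+$ reports $-1$, $R\cup\{v\}$ reports $\eta$, and $w$ reports $F$. By the same application of Lemma~\ref{lem:rigid} that defined $\pi$, this cost is at least $2(1-\pi)-\eta$. We obtain
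\begin{equation}\label{eq:left}
\alpha(1+\delta)\ge1-\delta+|L|\big(2(1-\pi)-17\delta\big).
\end{equation}
Since $|L|,|R|\ge\tau$ and $\max\{\pi,1-\pi\}\ge1/2$, one of \eqref{eq:right} and \eqref{eq:left} contradicts \eqref{eq:delta}.
\end{proof}

\begin{corollary}
For two facilities and $n\ge5$ agents, the best social-cost ratio that randomized SP mechanisms can guarantee on all finite candidate sets on a line lies between $\lfloor(n-1)/2\rfloor$ and $n/2+9$. The same holds for anonymous universally GSP mechanisms.
\end{corollary}

\begin{remark}
The inequality in Step 4 explains the constant $1/2$. When one agent disagrees with a large group next to her, she must prevail at least as often as the opposite group wins a single facility. Mechanism~\ref{mech} behaves in just this way: she prevails whenever the first agent is drawn from the opposite group.
\end{remark}

\section{Location games with three or more facilities}

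Theorem~\ref{thm:lb} gives a linear lower bound for every fixed $k\ge3$. For a natural class of mechanisms we can prove more. Following \cite{FFG16}, call $f$ a \emph{voting mechanism} if, on profiles where every agent has a unique closest candidate, its lottery depends only on the vector of these candidates. The mechanisms of \cite{TWZZ20} are of this kind. So is every mechanism that first rounds the reports to their closest candidates and then discards the original reports.

\begin{theorem}\label{thm:vote}
Let $k\ge3$, $n\ge k+1$ and $\alpha\ge1$. There is a set of $k+3$ candidates on a line on which no randomized SP voting mechanism for $k$ facilities and $n$ agents is $\alpha$-approximation, under either the social-cost or the maximum-cost objective.
\end{theorem}
\begin{proof}
Since $MC\le SC\le n\cdot MC$ and $\alpha$ is arbitrary, it suffices to consider the social cost. We use the following indifference property of SP voting mechanisms (cf.~\cite{FFG16}). If one agent switches her report between two consecutive candidates while the others stay at candidates, then the two lotteries have the same cost at the midpoint. To see this, place her just to one side of the midpoint, apply strategy-proofness, and take the limit from each side.

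Let $T$ be large, and take candidates $y_1<\cdots<y_6$ whose consecutive distances are
$$T,\quad T^2,\quad T^4,\quad 1,\quad T^6 .$$
Add the $k-3$ remote candidates $y_6+jT^7$, $1\le j\le k-3$, with one agent at each. Place $n-k$ agents at $y_1$ and one agent at $y_2$. Suppose that $f$ is an $\alpha$-approximation SP voting mechanism, and let $P(x,x')$ be its lottery when the last two agents report candidates $x$ and $x'$.

Every $P(x,x')$ opens $y_1$ or $y_2$ with probability $1$. Indeed, if the agent at $y_2$ reports $y_1$, then $OPT=0$, and the midpoint of $y_1$ and $y_2$ has cost $T/2$. By indifference it has cost $T/2$ under $P(x,x')$ as well.

At the profile of $P(y_4,y_6)$ we have $OPT\le T$, so $y_6$ is closed with probability at most $\alpha T^{-5}$. The cost of the midpoint of $y_5$ and $y_6$ is therefore at most
$$T^6/2+\alpha T^{-5}(y_5-y_1)=T^6/2+O(1/T).$$
By indifference, the same holds under $P(y_4,y_5)$. All other candidates are at distance at least $T^6/2+1$ from this midpoint. So $P(y_4,y_5)$ opens $y_5$ or $y_6$ with probability $1-O(1/T)$.

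At the profile of $P(y_3,y_5)$ we again have $OPT\le T$. Thus $y_3$ is closed with probability at most $\alpha/T$, and $y_4,y_5$ are both closed with probability at most $\alpha T^{-3}$. The cost of the midpoint of $y_3$ and $y_4$ is at most
$$T^4/2+\alpha/T+\alpha T^{-3}(y_3-y_1)=T^4/2+O(1/T).$$
As before, it follows that $P(y_4,y_5)$ opens $y_3$ or $y_4$ with probability $1-O(1/T)$.

Hence, with probability $1-O(1/T)$, the lottery $P(y_4,y_5)$ opens at least two of $y_3,\ldots,y_6$. It must then close $y_1$, $y_2$ or a remote candidate, at a social cost of at least $T$. Since $OPT\le1$ at this profile, we have a contradiction for large $T$.
\end{proof}

\section{Conclusion}

For two facilities on a line, restricting the facilities to candidate locations raises the optimal randomized social-cost ratio from a constant to $n/2\pm O(1)$. In this setting, strategy-proofness in expectation gains at most an additive constant over universal group strategy-proofness.

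For $k\ge3$ we have not determined whether general randomized SP mechanisms can guarantee a finite ratio on all candidate sets on a line. By Theorem~\ref{thm:vote}, such a mechanism would have to use more than the agents' favorite candidates. Our lower bounds also use gaps of very different lengths, and it would be interesting to know how the optimal ratio depends on the ratio of the largest gap to the smallest.

\end{document}
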